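# Computational barriers for factored attention on a generalized Potts model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored attention predicts a masked token from two learned matrices, one for positions and one for colors. Rende, Gerace, Laio and Goldt showed that this layer represents the conditionals of a generalized Potts model and estimates them consistently. Here we ask how much data it needs when the vocabulary is large. We consider sequences of length $L$ over $C$ colors, with bounded couplings and a bounded number of neighbors per site. The global minimizer of the training loss, over sparse symmetric attention maps and bounded values, reaches any fixed accuracy from $O(\log L+C^2/L)$ sequences, and no learner improves on this order. We then construct a model, with $L$ polynomial in $C$, on which low-degree polynomials and polynomial-size constant-depth circuits do asymptotically no better than guessing from $C^{1-\gamma}$ sequences, for any fixed $\gamma>0$. For $L\ge C^2$ this gap is exponential, and it rests on no conjecture. A convex relaxation of the layer nearly matches the barrier: it learns in polynomial time from $O(C\log(LC)+C^2/L)$ sequences. Assuming that planted clique is hard, a gap of almost a factor $C$ holds against all polynomial-time algorithms for recovering the interaction graph of a second family.

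***Introduction.*** Transformers [1] are often trained by masked language modeling (MLM), in which one hides a token and predicts it from the others [2]. Rende *et al.* [3] studied this task on Potts models whose couplings are a product $J_{ij}U$ of a site matrix and a color matrix. They found that a layer of *factored* attention [4] has exactly the right form, and that its training loss is the pseudo-likelihood [5]. They also computed a learning curve with replicas, for a Gaussian relaxation in which $U$ is the identity and is not learned.

Learning $U$ changes the problem in two ways. All edges share this matrix, so one sequence carries of order $L$ observations of it. On the other hand, the loss is now convex only in each factor separately. How many sequences does the sharing save, and can an efficient method collect the saving?

Guarantees for general Potts models do not use the sharing. Entrywise recovery of the couplings is possible from $\tilde O(C^5)$ [6] or $\tilde O(C^4)$ samples, and requires $\Omega(C^2)$ [7]. The role of vocabulary size in gradient training has been analyzed for a different task, factual recall [8]. Our hard example is closest to database alignment [9], where a hidden matching is inferred using a *known* joint law of matched entries. Low-degree barriers have been found for Gaussian matching problems with further unknown parameters [10, 11].

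We show that for long sequences the sharing removes the vocabulary size from the sample complexity altogether. For two classes of efficient methods, however, the cost in the vocabulary cannot fall much below $C$, and a convex program attains this level. Proofs are in the supplemental material.

***Masked language modeling on sparse Potts models.*** Sequences $\mathbf s\in[C]^L$, with $L,C\ge2$, are drawn from

$$P(\mathbf s)\propto\exp\Big[\beta\sum_{i<j}J_{ij}\,U(s_i,s_j)\Big].\tag{1}$$

Fix any $\beta>0$ and integer $\Delta\ge1$. The class $\mathcal P$ consists of pairs of symmetric matrices $(J,U)$ in which $U$ has entries in $[-1,1]$, while $J$ has entries in $[0,1]$, zero diagonal, and at most $\Delta$ nonzero entries per row. We write $K$ for constants that depend only on $\beta$ and $\Delta$ and may change from line to line.

The conditional law $p_i$ of a masked spin is the softmax of the logits

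$$h_{ic}=\beta\sum_jJ_{ij}U(c,s_j).\tag{2}$$

This is factored attention with values $\beta\Delta U$ and attention weights $J_{ij}/\Delta$. The remaining weight goes to the masked token, whose value is zero, and vanishing weights are limits of softmax weights.

A learner sees $M$ independent sequences and returns predictors $\hat p_i$. We measure its test cross-entropy $\epsilon_g$ against the value $\epsilon_g^\star$ of the true conditionals:

$$\mathcal E=\epsilon_g-\epsilon_g^\star=\frac1L\sum_i\mathbb E_{\mathbf s}\,\mathrm{KL}(p_i\,\|\,\hat p_i).\tag{3}$$

***Factored attention is statistically optimal.*** We first ignore the cost of training.

**Result 1.** *(a) Let $0<\varepsilon<1/2$ and*
$$M\ge \frac K\varepsilon\Big[\log L+\Big(1+\frac{C^2}L\Big)\log\frac1\varepsilon\Big].$$
*For data from any model in $\mathcal P$, with probability at least $1-e^{-L}$, every minimizer over $\mathcal P$ of the MLM training loss has $\mathcal E\le\varepsilon$.*

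*(b) There are $c_0,\varepsilon_0>0$, depending only on $\beta$, with the following property. If $C$ is even, $L$ is a large multiple of 6 and $M\le c_0(\log L+C^2/L)$, then every learner has $\mathbb E\,\mathcal E\ge\varepsilon_0$ on some model in $\mathcal P$.*

No other architecture can therefore improve on the order of the worst-case sample complexity. For $L\ge C^2$, logarithmically many sequences suffice, although each position may have shown only a tiny fraction of the vocabulary.

***A Potts model that hides its couplings.*** Let $C=2n$ and $L=2N$. Write each color as $(a,\sigma)$, with a *stem* $a\in[n]$ and a *sign* $\sigma=\pm1$, as if every word had an antonym. Draw a uniform bijection $\pi$ from the first $N$ sites to the last $N$, and let $J$ be the adjacency matrix of this matching. Independently draw a uniform symmetric matrix $G\in\{\pm1\}^{n\times n}$ and set

$$U\big((a,\sigma),(b,\tau)\big)=\sigma\tau\,G_{ab}.\tag{4}$$

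Given $(\pi,G)$, matched pairs are independent with law $(1+\theta\sigma\tau G_{ab})/C^2$, where $\theta=\tanh\beta$. Guessing has loss $\log C$, whereas

$$\epsilon_g^\star=\log C-I_\beta,\qquad I_\beta=\beta\theta-\log\cosh\beta>0 .$$

Either factor is easy to learn from the other. Given $G$, thresholding $\sum_\mu G(a_i^\mu,a_j^\mu)\sigma_i^\mu\sigma_j^\mu$ finds the matching from $O(\log L)$ sequences. Given $\pi$, the entries of $G$ are found by majority votes.

When both are unknown, we consider two classes of methods. Each describes the whole map from the training set and the masked test sequence to the prediction. The first consists of polynomials of bounded degree, the usual model for spectral methods and short iterative algorithms [12]. The second consists of circuits of NOT gates and unbounded fan-in AND and OR gates, which can simulate fixed-depth transformers with unique hard attention or constant precision [13]. A circuit outputs $C$ logits in binary fixed-point notation. Its size includes its inputs and outputs.

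**Result 2.** *Consider the model (4) with $M\ge1$. All expectations include $\pi$ and $G$.*

*(a) Let $f$ be a polynomial of degree at most $D\ge1$ in the visible signs, with coefficients that are arbitrary functions of all the stems. As a prediction of the masked sign,*
$$\mathbb E(f-\sigma_i)^2\ge1-KD^{5/2}M/C .$$
*Guessing zero has error $1$, and the true conditional mean has error $1-\theta^2$.*

*(b) Predictors computed by circuits of depth $d$ and size $S$ satisfy*
$$\mathbb E\,\epsilon_g\ge\log C-K(\log S)^{Kd}\,M/C .$$

*(c) For fixed $\varepsilon>0$ and large $L\ge C$, circuits of constant depth and size polynomial in $L$ reach $\mathbb E\,\mathcal E\le\varepsilon$ from $O(C\log L)$ sequences.*

This is our main result. Take $L=C^2$. The global minimizer of the factored loss learns from $O(\log C)$ sequences. Polynomial-size circuits of constant depth need $C^{1-o(1)}$ sequences, and $C^{1+o(1)}$ suffice for them. With $M\le C^{1-\gamma}$, any constant gain over guessing requires degree $\Omega(C^{2\gamma/5})$, or circuit size $\exp(C^{\Omega(\gamma/d)})$.

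The scale $C$ is that of the birthday problem, as in uniformity testing [14]. Two sites can show $C^2$ pairs of colors. After about $C$ sequences some pair of stems repeats, and one can check the signs for consistency without knowing $G$. Parts (a) and (b) say that pooling over all pairs of sites helps very little, however long the sequences are.

***A convex relaxation attains the barrier.*** The same scale can be reached throughout $\mathcal P$. Give each ordered pair $e=(i,j)$ of distinct sites a $C\times C$ matrix $W_e$, and use the logits $h^W_{ic}=\sum_jW_{ij}(c,s_j)$. Regard $W$ as a matrix with $L(L-1)$ rows and $C^2$ columns. Factored attention asks this matrix to have rank one, with a sparse left factor.

We relax this requirement in the manner of sparse principal component analysis [15]. Let $\mathcal K$ be the set of $W$ such that $\sum_j\|W_{ij}\|_\infty\le\beta\Delta$ for all $i$, where the norm is the largest absolute entry, and such that for some $X,Y$,

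$$\begin{pmatrix}X&W\\W^\top&Y\end{pmatrix}\succeq0,\quad \operatorname{tr}X\le\Delta L,\quad\sum_{e,f}|X_{ef}|\le(\Delta L)^2,\quad\operatorname{tr}Y\le\beta^2C^2.\tag{5}$$

**Result 3.** *For data from any model in $\mathcal P$, a minimizer over $\mathcal K$ of the MLM training loss satisfies*
$$\mathbb E\,\mathcal E\le K\sqrt{\frac{C\log(LC)+C^2/L}{M}} .$$
*An optimization error $\delta$ adds at most $K\delta$, and can be reached in time polynomial in $L,C,M$ and $1/\delta$.*

The term $C^2/L$ is necessary for every learner, by Result 1. The other term matches the barrier of Result 2 up to logarithms when $L$ is polynomial in $C$.

***A barrier for all polynomial-time algorithms.*** To cover arbitrary algorithms we use the planted clique assumption: for every $\gamma>0$, a randomized polynomial-time algorithm has vanishing probability of finding a clique of size at most $v^{1/2-\gamma}$ planted uniformly in the random graph $G(v,1/2)$. The task is now to recover the interaction graph, as in protein contact prediction [4].

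**Result 4.** *Fix $0<\gamma<1/2$. There is a family in $\mathcal P$, with $\beta=\Delta=1$, $J_{ij}\in\{0,1\}$ and $L=\Theta(C^2)$, such that as $C\to\infty$:*

*(a) Exhaustive search recovers $J$ with probability $1-o(1)$ from $O(C^{1+\gamma}\log C)$ sequences. If $U$ is known, a polynomial-time algorithm does the same.*

*(b) Under the planted clique assumption, no polynomial-time algorithm recovers $J$ from $C^{2-\gamma}$ sequences with probability at least $1/2$ on every model of the family.*

Each edge carries much less information in this family than in (4), so both sample sizes are larger. Their ratio is again almost $C$.

***Concluding perspectives.*** The equivalence between factored attention and pseudo-likelihood gives more than consistency. On sparse models with bounded couplings, the constrained global minimizer has the optimal order of sample complexity. The equivalence does not supply a way to find that minimizer, and the obstruction disappears in our examples once $U$ is known.

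The exponential gap is proved for polynomials and constant-depth circuits, which do not cover long runs of stochastic gradient descent. Against all efficient algorithms we have a conditional, polynomial gap for graph recovery. It remains open whether the exponential gap follows from a standard hardness assumption, and whether it holds for the Gaussian color matrices used in the simulations of Ref. [3].

# Supplemental material

Put $\lambda=\beta\Delta$ and $\kappa=e^{2\lambda}$. Logits bounded by $\lambda$ give probabilities in $[1/(\kappa C),\kappa/C]$, so such predictors have $\mathcal E\le4\lambda$. By the chain rule, any $r$ distinct spins, conditioned on any set of other spins, take each value with probability in

$$\big[(\kappa C)^{-r},\ (\kappa/C)^r\big].\tag{6}$$

The standard concentration and symmetrization inequalities used below can be found in [16].

## Appendix A: The statistical sample complexity

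### 1. Proof of Result 1(a)

*A fixed candidate.* Let $(J',U')\in\mathcal P$ have conditionals $p_i'$ and excess loss $\mathcal E'$, and set $\Lambda_i=\log[p_i(s_i)/p'_i(s_i)]$. This depends only on the block $B_i$ formed by $i$ and its neighbors in the union of the graphs of $J$ and $J'$. We have $|B_i|\le2\Delta+1$.

We use a block version of Besag's coding method [5]. Greedy coloring splits the sites into $R=(2\Delta+1)^3$ classes, with sites of one class at distance at least four in the union graph. The blocks of one class are disjoint and have no edges between them. They are therefore independent given the spins outside their union.

We have $\mathbb E[e^{-\Lambda_i/2}\mid\mathbf s_{\setminus i}]=1-H_i$, where $H_i=\frac12\sum_c(\sqrt{p_i(c)}-\sqrt{p'_i(c)})^2$. Since $p_i/p_i'\le\kappa^2$,

$$\mathrm{KL}(p_i\|p'_i)\le\chi^2(p_i\|p'_i)\le2(1+\kappa)^2H_i .$$

By (6), the mean of $H_i$ given the outside spins is at least $\kappa^{-2|B_i|}\mathbb EH_i$. Hence, for some $c_1=c_1(\beta,\Delta)>0$ and each class $\mathcal I$,

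$$\mathbb E\,e^{-\frac12\sum_{i\in\mathcal I}\Lambda_i}\le e^{-c_1\sum_{i\in\mathcal I}\mathbb E\,\mathrm{KL}(p_i\|p_i')}.$$

Hölder's inequality over the classes gives $\mathbb E\exp(-\sum_i\Lambda_i/2R)\le\exp(-c_1L\mathcal E'/R)$.

Let $\hat{\mathcal E}'=(ML)^{-1}\sum_{\mu,i}\Lambda_i(\mathbf s^\mu)$ be the training loss of the candidate minus that of the truth. Independence of the sequences and Markov's inequality give

$$\Pr[\hat{\mathcal E}'\le c_1\mathcal E']\le e^{-c_1ML\mathcal E'/2R}.\tag{7}$$

*Union bound.* Round all entries of $J'$ and $U'$ toward zero to multiples of $\delta\le1$. This stays in $\mathcal P$ and changes each logit by at most $2\lambda\delta$, hence each loss by at most $4\lambda\delta$. There are at most $(2L/\delta)^{\Delta L}(3/\delta)^{C^2}$ rounded candidates.

Take $\delta=\varepsilon/K$ small enough that $4\lambda\delta\le\min(1,c_1)\,\varepsilon/2$. If a minimizer has $\mathcal E>\varepsilon$, its rounding has $\mathcal E'\ge\varepsilon/2$ and $\hat{\mathcal E}'\le4\lambda\delta\le c_1\mathcal E'$. By (7), the probability of this event is at most

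$$(2L/\delta)^{\Delta L}(3/\delta)^{C^2}e^{-c_1ML\varepsilon/4R},$$

which is at most $e^{-L}$ for the stated $M$. ∎

### 2. Proof of Result 1(b)

Under any prior, the expected cross-entropy of a learner is at least the conditional entropy of the masked spin. Revealing further information can only lower this entropy.

*The cost of the colors.* Use the model (4) and reveal $\pi$. The masked stem $a_i$ is uniform and independent of everything visible. Let $j$ be the partner of $i$.

If the unordered pair $\{a_i,a_j\}$ occurs on no other matched pair in the $M+1$ sequences, then $G(a_i,a_j)$ is conditionally uniform, and so is $\sigma_i$. Otherwise the conditional entropy of $\sigma_i$ is still at least $\log2-I_\beta$. The second case has probability at most $(M+1)N\cdot2/n^2$. Thus

$$\mathbb E\,\mathcal E\ge I_\beta\big[1-4(M+1)L/C^2\big].\tag{8}$$

*The cost of the positions.* Now take $G\equiv1$, and match the first $L/3$ sites to the others by a uniform injection. For $i\le L/3$, reveal the partners of all the other first $L/3$ sites. There remain $L/3+1$ candidates $j$, with posterior weights $w_j\propto\prod_{\mu\le M}(1+\theta\sigma_i^\mu\sigma_j^\mu)$. Since $(1+\theta)/(1-\theta)=e^{2\beta}$, we have $w_j\le3e^{2\beta M}/L$.

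The test signs of the candidates are uniform, mutually independent, and independent of the training set and of $\pi(i)$. So the conditional mean of the masked sign is $m=\theta\sum_jw_j\sigma_j$, and $\mathbb Em^2\le\mathbb E\sum_jw_j^2\le3e^{2\beta M}/L$. A sign of mean $m$ has entropy at least $\log2-m^2$, and the stems are independent of the signs. The other sites contribute nonnegative terms to (3), so

$$\mathbb E\,\mathcal E\ge I_\beta/3-e^{2\beta M}/L.\tag{9}$$

Use (8) if $C^2/L\ge\log L$, and (9) otherwise. For small $c_0$ and large $L$, the relevant bound is at least $\varepsilon_0=I_\beta/4$. ∎

## Appendix B: Analysis of the hard model

Count the test sequence along with the training set, so that there are $M'=M+1$ sequences. The array $\mathbf a$ of all stems is uniform and independent of $(\pi,G)$. Given $\mathbf a$, the signs have density

$$\ell=\mathbb E_{\pi,G}\prod_{\mu\le M'}\prod_{i\le N}\Big[1+\theta\,G(a_i^\mu,a^\mu_{\pi(i)})\,\sigma_i^\mu\sigma_{\pi(i)}^\mu\Big]$$

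with respect to the uniform law. In this appendix, $\mathbb E_0$, $\Pr_0$ and the norms $\|\cdot\|_q$ refer to uniform signs. Write $\ell=1+\sum_{m\ge1}\ell_m$, with $\ell_m$ multilinear and homogeneous of degree $2m$.

### 1. Low-order correlations

We claim that $\ell_m=0$ for odd $m$, and that for even $m$,

$$\mathbb E_{\mathbf a}\|\ell_m\|_2^2\le4\big(6\sqrt m\,M'/C\big)^m.\tag{10}$$

The proof uses the cycle decomposition familiar from graph alignment [17].

*Average over the signs.* The terms of $\ell_m$ are indexed by sets $F\subset[M']\times[N]$ of size $m$. Introduce two independent replicas $(\pi,G)$ and $(\pi',G')$. Their monomials for $F$ and $F'$ are orthogonal unless $F=F'$ and each slice $\{i:(\mu,i)\in F\}$ is a union of cycles of $\pi^{-1}\pi'$. Call such an $F$ admissible.

*Average over the colors.* For given $F$ and $\pi$, the product of the $m$ entries of $G$ has mean one if every unordered pair of stems occurs an even number of times, and mean zero otherwise. This proves the claim for odd $m$. For even $m$, bound the corresponding factor for $G'$ by one.

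The $m$ pairs of stems are independent, and each takes any given value with probability at most $2/n^2$. A union bound over the $(m-1)!!$ ways of pairing them up gives

$$\mathbb E_{\mathbf a}\|\ell_m\|_2^2\le(2m/n^2)^{m/2}\ \mathbb E\,\#\{F\text{ admissible},\ |F|=m\}.$$

*Average over the matching.* Let $N_r$ be the number of $r$-cycles of the uniform permutation $\pi^{-1}\pi'$. The number of admissible sets of size $m$ is the coefficient of $t^m$ in $\prod_r(1+t^r)^{M'N_r}$. At $t=1/(2M')$,

$$w_r:=(1+t^r)^{M'}-1\le2M't^r\le2^{1-r}.$$

Counting choices of disjoint cycles shows that $\mathbb E\prod_r\binom{N_r}{k_r}=\prod_r(r^{k_r}k_r!)^{-1}$ if $\sum_r rk_r\le N$, and that this mean is zero otherwise. Therefore

$$\mathbb E\prod_r(1+w_r)^{N_r}\le\exp\Big(\sum_rw_r/r\Big)\le4 .$$

The expected number of admissible sets is thus at most $4(2M')^m$. As $C=2n$ and $\sqrt{32}<6$, this proves (10).

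### 2. Comparison with uniform signs

We now turn (10) into a relative error bound. This use of hypercontractivity follows work on closeness to $k$-wise uniformity [18]; see [19] for other rigorous consequences of low-degree bounds. A polynomial $g$ of degree at most $k$ in uniform signs satisfies [20, Theorems 9.21 and 9.22]

$$\|g\|_q\le(q-1)^{k/2}\|g\|_2\quad(q\ge2),\qquad\|g\|_2\le e^k\|g\|_1 .$$

Fix $k\ge1$. The first inequality gives $\|\ell_m\|_{k+1}\le k^m\|\ell_m\|_2$. The second, with interpolation, gives

$$\|g\|_{1+1/k}\le\|g\|_1^{(k-1)/(k+1)}\|g\|_2^{2/(k+1)}\le e^2\|g\|_1 .$$

Only the terms with $2m\le k$ contribute to $\mathbb E_0[g\ell]$. Hölder's inequality therefore yields, for every $g$ of degree at most $k$,

$$\big|\mathbb E[g\mid\mathbf a]-\mathbb E_0g\big|\le\eta\,\mathbb E_0|g|,\qquad\eta=e^2\sum_{1\le m\le k/2}k^m\|\ell_m\|_2 .\tag{11}$$

Put $x=6k^{5/2}M'/C$. By (10), $\mathbb E\eta\le2e^2\sum_{j\ge1}x^j\le30x$ when $x\le1/2$. Consequently $\bar\eta=\min(\eta,1)$ satisfies, for every value of $x$,

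$$\mathbb E\bar\eta\le30x\le360\,k^{5/2}M/C.\tag{12}$$

### 3. Proof of Result 2

*Polynomials.* Apply (11) with $k=2D$ to $g=(f-\sigma_i)^2\ge0$. Since $f$ does not involve the masked sign, $\mathbb E_0g=1+\mathbb E_0f^2\ge1$. Hence $\mathbb E[g\mid\mathbf a]\ge1-\bar\eta$, and (12) proves (a).

*Circuits.* We use the following form of Braverman's theorem [21, Corollary 14]. For a circuit of size $S$ and depth $d$, and $k=(\log S)^{O(d)}\log(1/\delta)$, every $k$-wise uniform distribution gives an acceptance probability within $\delta$ of the uniform one. By linear programming duality [22], the accepted set $A$ then admits a polynomial $g\ge\mathbf 1_A$ of degree at most $k$ with $\mathbb E_0g\le\Pr_0(A)+\delta$.

Factor the predicted probability of the masked token as $\hat p(a_i)(1+\sigma_if)/2$. Here $f=\tanh[(h_+-h_-)/2]$, and $h_\pm$ are the output logits of the colors $(a_i,\pm)$. The stem $a_i$ is uniform and independent of the circuit's input, so $\mathbb E[-\log\hat p(a_i)]\ge\log n$. Using $\log(1+y)\le y$, we obtain

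$$\mathbb E\,\epsilon_g\ge\log C-\frac1L\sum_i\mathbb E[\sigma_if].$$

Fix $\mathbf a$. Each input bit is now a constant or a literal of one sign. For $t\in(-1,1)$, the event $A_t=\{\sigma_if>t\}$ compares $\sigma_i(h_+-h_-)$ with a fixed number. Binary subtraction and comparison have constant-depth circuits of polynomial size, so $A_t$ has a circuit of depth $d+O(1)$ and size $S^{O(1)}$.

Take $\delta=1/C$. Since $S\ge C$, the degree $k=(\log S)^{O(d)}$ suffices. Applying (11) to the nonnegative polynomial $g$ gives $\Pr(A_t\mid\mathbf a)\le(1+\eta)[\Pr_0(A_t)+\delta]$. As probabilities are at most one,

$$\Pr(A_t\mid\mathbf a)\le\Pr{}_0(A_t)+\delta+2\bar\eta .$$

Integrate over $t$ and use $\mathbb E_0[\sigma_if]=0$. This gives $\mathbb E[\sigma_if]\le2/C+4\mathbb E\bar\eta$, and (12) proves (b).

*A matching circuit.* Take $R=\lceil96\,\theta^{-4}\log L\rceil$ batches of $C$ sequences. For sites $i\le N<j$ and each batch, find the first two sequences $\mu<\nu$, in lexicographic order, that have the same value of $(a_i,a_j)$. Record $\sigma_i^\mu\sigma_j^\mu\sigma_i^\nu\sigma_j^\nu$, or zero if there is no repetition.

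A repetition has probability at least $1-\exp[-\binom{2n}2/n^2]>1/2$. The record therefore has mean at least $\theta^2/2$ if $j=\pi(i)$, and mean zero otherwise. Threshold the sum of the records at $R\theta^2/4$. By Hoeffding's inequality, all pairs are classified correctly except with probability $L^2e^{-R\theta^4/32}\le1/L$.

Next take $\lceil C\log L\rceil$ fresh sequences. Since $L\ge C$, they contain at least $2n^2\log L$ matched pairs. Estimate $G_{ab}$ by the majority of the sign products over the first $r$ occurrences of $(a,b)$, with $r$ a fixed odd number. Each estimate is wrong or undefined with probability at most $e^{-r\theta^2/2}+o(1)$.

Output the logits (2), using these estimates and a fixed binary approximation of $\beta$, with zero as a default when a partner or an estimate is not determined. The logits are bounded, so $\mathbb E\,\mathcal E\le\varepsilon$ when $r$, the precision and $L$ are large enough. Every step is an equality test, a selection of one of the first $r$ occurrences in a list, or a function of $O(\log L)$ bits. Each has a constant-depth circuit of polynomial size. This proves (c). ∎

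## Appendix C: Analysis of the convex relaxation

The truth is $W^\star=\mathbf j\mathbf u^\top$, where $\mathbf j$ and $\mathbf u$ list the entries of $J$ and $\beta U$. It lies in $\mathcal K$, with $X=\mathbf j\mathbf j^\top$ and $Y=\mathbf u\mathbf u^\top$. Put $q=2+\log(LC)$. We may assume $M\ge Cq$, since otherwise Result 3 follows from $\mathcal E\le4\lambda$.

*Reduction to a noise term.* Let $\mathbf e_c$ be the one-hot vectors, and define

$$\boldsymbol\xi_i=\mathbf e_{s_i}-p_i,\qquad z_{ij}=\boldsymbol\xi_i\mathbf e_{s_j}^\top,\qquad Z_e=\sum_\mu z_e^\mu .$$

Let $\mathcal D(W)$ be the average of $\mathrm{KL}(p_i\|p_i^W)$ over all sites and training sequences. Expanding the softmax shows that the training loss obeys

$$\mathcal L(W)-\mathcal L(W^\star)=\mathcal D(W)-\frac{\langle W-W^\star,Z\rangle}{ML}.$$

Thus any $\hat W\in\mathcal K$ within $\delta$ of the minimum satisfies

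$$\mathcal D(\hat W)\le\delta+\frac2{ML}\sup_{W\in\mathcal K}|\langle W,Z\rangle|.\tag{13}$$

Positivity in (5) gives $\langle X,ZZ^\top\rangle+2t\langle W,Z\rangle+t^2\operatorname{tr}Y\ge0$ for all real $t$. Therefore $\langle W,Z\rangle^2\le\beta^2C^2\langle X,ZZ^\top\rangle$.

Set $\rho_{ef}=\langle Z_e,Z_f\rangle$ for $e\ne f$, and $\rho_{ee}=\sum_{\mu\ne\nu}\langle z_e^\mu,z_e^\nu\rangle$. Since $\|z_e\|_F^2\le2$,

$$\langle X,ZZ^\top\rangle\le2M\Delta L+(\Delta L)^2\max_{e,f}|\rho_{ef}|.\tag{14}$$

We will show that $\|\rho_{ef}\|_q\le KqM/C$, where $\|\cdot\|_q$ now denotes the $L^q$ norm over the training set. We use Bernstein's inequality in moment form: a sum of independent centered terms, bounded by $b$ and of total variance $v$, has $L^q$ norm at most $K(\sqrt{qv}+qb)$.

*Terms from different sequences.* For a fixed matrix $B$,

$$\langle B,z_{ij}\rangle=B(s_i,s_j)-\mathbb E[B(s_i,s_j)\mid\mathbf s_{\setminus i}].$$

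This is centered and bounded by $2\|B\|_\infty$. By (6), its variance is at most $\kappa^2\|B\|_F^2/C^2$. For $\mathcal I\subset[M]$ and $Z_e^{\mathcal I}=\sum_{\mu\in\mathcal I}z_e^\mu$, it follows that

$$\|\langle B,Z_e^{\mathcal I}\rangle\|_q\le K\big(\sqrt{qM}\,\|B\|_F/C+q\|B\|_\infty\big).\tag{15}$$

Apply this to the $C^2$ elementary matrices. Since $(C^2)^{1/q}\le e^2$ and $q\le M/C$, the variable $\|Z_e^{\mathcal I}\|_\infty$ has $L^q$ norm at most $KM/C$. The variable $\|Z_e^{\mathcal I}\|_F$ has mean at most $\sqrt{2M}$ and changes by at most $2\sqrt2$ when one sequence is replaced. By the bounded differences inequality, its $L^q$ norm is at most $K\sqrt{qM}$.

Now use (15) conditionally, with the independent matrix $B=Z_f^{\mathcal I^c}$. This gives $\|\langle Z_e^{\mathcal I},Z_f^{\mathcal I^c}\rangle\|_q\le KqM/C$. The same bound holds for $\sum_{\mu\ne\nu}\langle z_e^\mu,z_f^\nu\rangle$, which is four times the average of this inner product over a uniform subset $\mathcal I$.

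*Terms from the same sequence.* For $(i,j)\ne(k,l)$,

$$\langle z_{ij},z_{kl}\rangle=\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle\,\mathbf 1\{s_j=s_l\}$$

is at most 2 in absolute value. If $j\ne l$, it is nonzero with probability at most $\kappa/C$. If $j=l$, then $i\ne k$ and $|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle|\le\mathbf 1\{s_i=s_k\}+3\kappa/C$. In both cases its absolute mean is at most $4\kappa/C$. Its sum over the sequences therefore has $L^q$ norm at most $K(M/C+\sqrt{qM/C}+q)\le KM/C$.

This proves the bound on $\rho_{ef}$. There are at most $L^4\le e^{4q}$ pairs $(e,f)$, so $\mathbb E\max|\rho_{ef}|\le KqM/C$. Equations (13) and (14) now give

$$\mathbb E\,\mathcal D(\hat W)\le\delta+K\sqrt{\frac{C^2}{ML}+\frac{Cq}M}.\tag{16}$$

*From training to test sequences.* Let $\mathbf d_i$ be $\mathbf h_i^W-\mathbf h_i$ minus its average over colors. Taylor's formula gives $\mathrm{KL}(p_i\|p_i^W)=\int_0^1(1-t)\operatorname{Var}_t(\mathbf d_i)\,dt$, with the variance taken under the softmax of $(1-t)\mathbf h_i+t\mathbf h_i^W$. These logits are bounded by $\lambda$, so

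$$\frac1{2\kappa C}\sum_cd_{ic}^2\le\mathrm{KL}(p_i\|p_i^W)\le\frac\kappa{2C}\sum_cd_{ic}^2.\tag{17}$$

Each $d_{ic}$ has the form $\sum_j\phi_j(s_j)$ with $\sum_j\|\phi_j\|_\infty\le4\lambda$. It therefore lies in the convex hull $\mathcal F$ of the $L2^C$ functions $\mathbf s\mapsto4\lambda\,\omega(s_j)$, with $\omega\in\{\pm1\}^C$. Symmetrization, contraction and the maximal inequality for a finite class give

$$\mathbb E\sup_{\phi\in\mathcal F}\Big[\mathbb E_{\mathbf s}\phi^2-\frac1M\sum_\mu\phi(\mathbf s^\mu)^2\Big]\le K\sqrt{\frac{C+\log L}M}.$$

With (17), this yields $\mathbb E\,\mathcal E\le\kappa^2\,\mathbb E\,\mathcal D(\hat W)+K\sqrt{(C+\log L)/M}$. Inserting (16) proves the bound of Result 3.

Finally, the loss is convex in $W$. The feasible set of triples $(W,X,Y)$ is convex and has an efficient separation oracle. It has polynomial diameter and contains a ball of inverse polynomial radius, centered at $W=0$ with $X$ and $Y$ small multiples of the identity. The ellipsoid method gives the stated running time. ∎

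## Appendix D: Reduction from planted clique

*The family.* Let $C=2n$, $v=\binom n2$, $L=2v$ and $k=\lceil n^{1-\gamma}\rceil$. Put $r=\lceil4/\gamma\rceil$ and, in this appendix only, $\theta=1/(2r)$. A model is specified by a set $T\subset[v]$ and a set $H$ of unordered pairs of distinct stems, both of size between $k$ and $2k$. Sites $i$ and $v+i$ are joined when $i\in T$, there are no other edges, and

$$U\big((a,\sigma),(b,\tau)\big)=\log\big[1+\theta\sigma\tau\,\mathbf 1\{\{a,b\}\in H\}\big].$$

As $\theta\le1/2$, we have $|U|\le1$. Write $u_i^\mu$ for the unordered pair of stems at sites $i$ and $v+i$ of sequence $\mu$, and $y_i^\mu$ for the product of their signs. The stems and the first $v$ signs of each sequence are uniform. Given them, the $y_i^\mu$ are independent, with mean $\theta$ if $(i,u_i^\mu)\in T\times H$ and mean zero otherwise.

*Exhaustive search.* Let $p=2/n^2$. Maximize over the family the score

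$$\Phi(T',H')=\sum_\mu\sum_{i\in T'}y_i^\mu\,\mathbf 1\{u_i^\mu\in H'\}-\tfrac12\theta pM|T'||H'| .$$

Let $A$ be the size of the symmetric difference of $T\times H$ and $T'\times H'$. The variable $\Phi(T,H)-\Phi(T',H')$ has mean $\theta pMA/2$. Up to a constant, it is a sum of independent terms bounded by one, of total variance at most $pMA$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-\theta^2pMA/K}$.

Put $j=|T\triangle T'|+|H\triangle H'|$. Each element of $T\triangle T'$ contributes at least $k$ to $A$, and the same holds for $H\triangle H'$, so $A\ge kj/2$. There are at most $(2v)^j$ candidates with a given $j$. The union bound tends to zero once $\theta^2pMk\ge K\log n$, which holds for some $M=O(C^{1+\gamma}\log C)$. If $H$ is known, the maximization over $T'$ is done by sorting. This proves (a).

*The reduction.* We use the bipartite splitting of Ref. [23] and the resampling idea of Ref. [24]. Take a graph on $2v$ vertices with a planted clique of size $3k=O(v^{(1-\gamma)/2})$. Identify half of the vertices with $[v]$ and the other half with the pairs of stems. With probability $1-o(1)$, the clique meets these halves in sets $T$ and $H$ of sizes between $k$ and $2k$.

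Draw uniformly the stems of $M\le C^{2-\gamma}$ sequences and the first $v$ signs of each. The probability that some $(i,u)$ occurs more than $r$ times is at most

$$v^2(Mp)^{r+1}\le n^4(8n^{-\gamma})^{r+1}=o(1).$$

Let $\nu_1$ be the law of $r$ independent signs of mean $\theta$, and let $\nu_0=2\,\mathrm{Unif}-\nu_1$ on $\{\pm1\}^r$. This is a probability law because $(1+\theta)^r\le2$. For each $(i,u)$, draw a vector from $\nu_1$ if the corresponding edge of the graph is present, and from $\nu_0$ otherwise. Use its coordinates as the sign products at the successive occurrences of $(i,u)$. Where the two stems coincide, use a fair sign.

Edges in $T\times H$ are always present, so their vectors have law $\nu_1$. All other edges are independent fair bits, so their vectors have law $(\nu_0+\nu_1)/2=\mathrm{Unif}$. Given $(T,H)$, the output is therefore within total variation distance $o(1)$ of $M$ sequences from the model $(T,H)$.

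An algorithm contradicting (b) would return $T$ with probability at least $1/2-o(1)$. Except with probability $2v\,2^{-k}$, the planted clique consists exactly of $T$ and the vertices adjacent to all of $T$. We would thus find the clique in polynomial time, contrary to the assumption. ∎
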